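# Multi-armed bandits with episode context: competing with the best predictor

Claude

*Autonomous unpublished manuscript*

**Abstract** In a multi-armed bandit episode an agent makes $n$ pulls among $K$ arms, after seeing a context that a predictor turns into weights on the arms. Rosin's PUCB algorithm has regret $O(\sqrt{n\log n}/M_*)$ to an arm of weight $M_*$, but it must be given its predictor in advance. We obtain a stronger bound without being told which predictor to use. For any class of $N$ predictors and any sequence of episodes of unknown lengths $n_j\le n$, our policy PCG has total regret
$$O\Big(\sum_j \frac{\sqrt{n_j}}{M^f_{j,*}}+K\sqrt n\,\log N\Big)$$
simultaneously for all predictors $f$ in the class. Here $M^f_{j,*}$ is the weight that $f$ gives to the comparison arm of episode $j$. The second term does not grow with the number of episodes, and it vanishes for a single predictor. No training episodes, gap conditions or distribution over episodes are needed. For large classes we show that the second term is necessary, and we determine the minimax regret up to an absolute constant. This answers Rosin's question of whether predictor learning and within-episode exploration can be joined in one online method.

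**Keywords** Computational learning theory · Multi-armed bandits · Episode context · PUCB · Meta-learning · Minimax regret

**Mathematics Subject Classifications (2020)** 68Q32 · 68T05

## 1 Introduction

A stochastic multi-armed bandit has $K$ arms, each with an unknown payoff distribution on $[0,1]$. An agent pulls one arm per trial and observes only that arm's payoff. Its regret to an arm is the expected payoff lost over $n$ trials by not pulling that arm throughout. Without side information the worst-case regret is of order $\sqrt{Kn}$ for $n\ge K$ [1, 3], and UCB1 [2] comes within a logarithmic factor of this.

Often something is known about the arms before the first pull. A Go program sees the board before it searches the moves, and an advertising system sees a page before it tries advertisements there. Rosin [13] modeled this as an *episode context*, which a *predictor* maps to weights $M_i$ summing to 1. His main theorem says that PUCB, without knowing $n$, has regret at most
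$$17\sqrt{n\log n}\,/M_*$$
to every arm $*$ when $n>1$.

This bound is useful once a good predictor has been found. In [13] the predictor is fitted offline. The training episodes must come from the same distribution as the test episodes, and each needs $\Omega(Kn/\log n)$ pulls so that a near-optimal arm can be identified. Rosin asked whether a single online method could do both jobs.

Later work has clarified the case of a given predictor. Lattimore [12] characterized, up to constants, the achievable vectors of worst-case regrets for a known horizon. His result gives regret $O(\sqrt n/M_*+K)$ when $n$ is known, so removing the logarithm is not in itself new. Bounds in terms of the fraction of arms that are optimal appear in [8, 10, 17].

The closest work on learning across episodes is bandit meta-learning. Azizi et al. [4] compete with a fixed small set of arms over $T$ episodes. Their cost of learning grows as $nT^{2/3}$, unless the optimal arms can be identified within each episode. Khodak et al. [11] bound regret through the entropy of the *estimated* optimal arms, and through that of the true ones under a gap condition. Both papers also treat adversarial payoffs, which we do not. Neither uses context.

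Generic reductions do not give Rosin's bound for the best of $N$ predictors. Averaging the predictors can multiply the bound by $N$. Treating each predictor as an arm of an outer bandit costs order $n\sqrt{NT}$. EXP4 [3] depends only logarithmically on $N$, but it competes with the payoff of *sampling* arms from the weights. Even when $M_*=1/2$, that payoff can fall short of arm $*$ by order $n$ in every episode.

**Goals and outline of paper** We want regret $O(\sqrt n/M_*)$ per episode for whichever predictor turns out best. The additional cost should be logarithmic in $N$ and independent of the number of episodes. As in [13], episode lengths are unknown and may be smaller than $K$, so the agent cannot count on identifying a good arm in any one episode.

Section 2 presents the policy PCG and proves that it meets these goals at additional cost $O(K\sqrt n\log N)$ (Theorem 1). The theorem also replaces $M_*$ by the total weight of all arms at least as good as $*$. Section 2.3 gives a sharper bound for a single predictor and treats Rosin's parameterized classes. Section 3 proves a matching lower bound (Theorem 3) and finds the minimax regret (Theorem 4), both for $N\ge K^{20}$.

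## 2 Sequences of multi-armed bandit episodes

### 2.1 Definitions

The environment fixes a sequence of $T$ episodes. Episode $j$ has a context $z_j$, a length $n_j\ge1$, and for each arm $i\in\{1,\dots,K\}$ a payoff distribution on $[0,1]$ with mean $\mu_{j,i}$. It proceeds as follows.

1. The agent is shown $z_j$.
2. In each trial $t$ the agent pulls an arm $i_t$ and receives an independent sample from its distribution.
3. After $n_j$ trials the agent is told that the episode has ended.

The agent knows neither $T$ nor the lengths in advance. Put $n_{\max}=\max_j n_j$.

A predictor $f$ maps contexts to probability vectors on the arms, with zero weights allowed. We write $M^f_{j,i}$ for its weight on arm $i$ in context $z_j$. The agent is given a class $\mathcal F$ of $N$ predictors.

Fix any comparison arm $*_j$ for each episode. It need not be optimal. Define
$$R_j=n_j\mu_{j,*_j}-E\sum_{t=1}^{n_j}\mu_{j,i_t},\qquad W^f_j=\sum_{i:\ \mu_{j,i}\ge\mu_{j,*_j}}M^f_{j,i}.$$
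Thus $R_j$ is the expected regret in episode $j$, and $W^f_j\ge M^f_{j,*_j}$. We drop $j$ when discussing one episode. Logarithms are natural, $x_+=\max(x,0)$, and $1/0=\infty$.

### 2.2 Multi-armed bandit policy PCG

The policy PCG ("Predictor Class + Greedy") is shown in Fig. 1. It has an integer parameter $Z\ge1$ and a real parameter $\gamma$ with $2\le\gamma\le\max(2,N)$.

> **Before episode $j$.** Let $q_1$ be uniform on $\mathcal F$. For $j>1$ let $q_j(f)\propto\exp\big(\eta_{j-1}\sum_{l<j}g_l(f)\big)$. Set
> $$p_i=\frac1{2K}+\frac12\sum_f q_j(f)M^f_{j,i}.$$
>
> **Phase $r=0,1,2,\dots$** consists of the $\ell_r=3\cdot4^r$ trials with $4^r\le t<4^{r+1}$.
>
> - Draw $m_r=Z2^r$ arms independently from $p$. Each draw is a separate *copy*, with its own pull count and total payoff, both starting at 0.
> - In each trial pull the copy with the largest *index* $\dfrac{1+\text{total payoff}}{1+\text{pull count}}$. Ties go to the copy drawn first.
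> - Record the *level* $\lambda_r$, the smallest index at which a pull is made in the first $4^r$ trials of the phase.
> - Record the *winner* $w_r$, an arm pulled most often in the phase.
>
> **After episode $j$.** Let $\bar r$ be the last phase begun. Give each predictor the *gain* $g_j(f)=\sum_{1\le r<\bar r}g^{(r)}(f)$, where
> $$g^{(r)}(f)=\frac{\ell_{r+1}}{m_r\,p_{w_r}}\min\Big\{1,\ \frac{m_r\,M^f_{j,w_r}\,(\lambda_r-\lambda_{r-1})_+}{64\gamma}\Big\}.\tag{1}$$
> Set $G_j=24K\sqrt{\max_{l\le j}n_l}\,/Z$ and $\eta_j=(\log\gamma)/G_j$.

**Fig. 1** Multi-armed bandit policy PCG

Several ingredients are familiar. Bayati et al. [5] analyze greedy play on a random sample of arms through the probability that a random walk never crosses a level. Regularized greedy indices are studied in [16]. Tracking the lowest value of an index goes back to Weber's proof of the Gittins index theorem [15]. Exponential weighting of importance-weighted gains is from EXP4 [3], and we handle the unknown range of the gains by clipping, as in [7].

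The new ingredient is the gain (1). Suppose the level falls short of $\mu_*$ by $\delta$. Then each copy of arm $*$ takes over the phase with probability at least about $\delta$. An importance-weighted count of takeovers therefore measures the regret, even if takeovers are very rare. This count has range $O(K\sqrt n)$, whereas an importance-weighted episode payoff has range $O(Kn)$. The factor $(\lambda_r-\lambda_{r-1})_+$ credits a takeover only when it raises the level, which keeps the average predictor's gain small.

**Theorem 1** *For every sequence of episodes, every choice of comparison arms, and every $f\in\mathcal F$, PCG satisfies*
$$\sum_{j=1}^TR_j\le180Z\sum_{j=1}^T\sqrt{n_j}+\frac{1536\gamma}{Z}\sum_{j=1}^T\frac{\sqrt{n_j}}{W^f_j}+\frac{96K\sqrt{n_{\max}}\,\log N}{Z\log\gamma}.\tag{2}$$
*In particular, with $Z=4$ and $\gamma=2$,*
$$\sum_{j=1}^TR_j\le1500\sum_{j=1}^T\frac{\sqrt{n_j}}{W^f_j}+35K\sqrt{n_{\max}}\,\log N.\tag{3}$$

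The setting of Rosin's theorem is the case $T=N=1$. Section 2.3.1 reduces the constant to 5 in that case.

**Outline of proof** The *floor* of a copy is the infimum of its index if it were pulled forever.

- The payoff of a phase is bounded below through its highest floor, and the level estimates that floor accurately (Lemma 3).
- If the highest floor tends to be well below $\mu_*$, then any predictor with large $W^f$ has large expected gain.
- The average gain under $q_j$ is bounded through the distance between the highest floor and $\mu_*$.
- Exponential weighting compares these two gains (Lemma 4). The resulting inequality can be solved for the regret.

**Notation** A *run* applies the greedy rule of Fig. 1 to some number $m$ of copies. Copy $k$ has arm $a_k$ and an infinite sequence of independent payoffs from that arm, revealed in order as the copy is pulled. Let $S_k(s)$ be the sum of its first $s$ payoffs. Its index after $s$ pulls, its floor, and the highest floor of the run are
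$$v_k(s)=\frac{1+S_k(s)}{1+s},\qquad L_k=\inf_{s\ge0}v_k(s),\qquad X=\max_kL_k.$$
All of these lie in $[0,1]$.

Consider the first $h$ trials of a run. Let $s_k$ be the number of pulls of copy $k$, and let $\lambda$ be the smallest index at which a pull is made. Some copy always has index at least $X$, so $\lambda\ge X$. If $s_k\ge1$ then $v_k(s_k-1)\ge\lambda$. Payoffs are nonnegative, so for every $k$,
$$1+S_k(s_k)\ge s_k\lambda.\tag{4}$$
Summing over $k$ gives
$$\text{total payoff of the first $h$ trials}\ \ge\ h\lambda-m\ \ge\ hX-m.\tag{5}$$

The first lemma is a standard use of random walk duality [9, Ch. XII].

**Lemma 1** *If $k$ is a copy of arm $i$ and $x\ge0$, then $\Pr(L_k>x)\ge(\mu_i-x)_+$.*

*Proof of Lemma 1* We may assume $x<\mu_i$. Take $x'\in(x,\mu_i)$ and put $\xi_s=S_k(s)-sx'$. The running maximum of this walk rises by at most 1 per step. It rises at step $s$ only if $\xi_s$ exceeds all of $\xi_0,\dots,\xi_{s-1}$. Reversing the first $s$ increments shows that this event has probability $\alpha_s=\Pr(\xi_1>0,\dots,\xi_s>0)$. Hence
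$$s(\mu_i-x')\le E\max(\xi_0,\dots,\xi_s)\le\alpha_1+\dots+\alpha_s.$$
The $\alpha_s$ decrease to the probability that the walk stays positive forever, so this probability is at least $\mu_i-x'$. On that event $L_k\ge x'>x$. Now let $x'\downarrow x$. □

**Lemma 2** *Let $\Gamma:[0,1]\to[0,\infty)$ be continuous and nonincreasing, with $\Gamma(1)=0$. If a random variable $X\in[0,1]$ satisfies $\Pr(X<x)\le e^{-\Gamma(x)}$ for all $x\in[0,1]$, then $E\,\Gamma(X)\le1$.*

*Proof of Lemma 2* For $y>0$ let $x_y$ be the least $x$ with $\Gamma(x)\le y$. Then $\Gamma(X)>y$ exactly when $X<x_y$. This is impossible if $x_y=0$. Otherwise $\Gamma(x_y)=y$, and the event has probability at most $e^{-y}$. Integrate over $y$. □

**Lemma 3** *For the first $h$ trials of a run with $m$ copies,*
$$E(\lambda-X)\le\frac mh+\frac4{3\sqrt h}.$$

*Proof of Lemma 3* Condition on the arms of the copies, and write $\nu_k=\mu_{a_k}$. Put $\Psi(x)=\sum_k(\nu_k-x)_+$. The floors are independent, so Lemma 1 gives $\Pr(X<x)\le e^{-\Psi(x)}$. By Lemma 2, $E\,\Psi(X)\le1$.

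Next condition also on the first $h$ trials, and put
$$\Gamma(x)=\sum_k\big(s_k(\lambda-x)-1\big)_+(\nu_k-x)_+.$$
We claim that $X<x$ has conditional probability at most $e^{-8\Gamma(x)}$. For $x\ge\lambda$ we have $\Gamma(x)=0$, so let $x<\lambda$.

The indices $v_k(s)$ with $s<s_k$ are at least $\lambda$. Thus $L_k<x$ requires the walk $1+S_k(s)-(1+s)x$ to be negative at some $s\ge s_k$. By (4), its value at $s=s_k$ is at least $s_k(\lambda-x)-1$. Its later increments have the form $Y-x$ for fresh payoffs $Y$, independent across copies.

If $\delta=\nu_k-x>0$, Hoeffding's lemma gives $Ee^{-8\delta(Y-x)}\le1$. By the maximal inequality for nonnegative supermartingales, the walk ever falls by $y\ge0$ or more with probability at most $e^{-8\delta y}$. Multiplying over copies proves the claim. Lemma 2 now gives $E\,\Gamma(X)\le1/8$.

Let $\bar\nu=\frac1h\sum_ks_k\nu_k$. Since $X\le\lambda$,
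$$\Gamma(X)+\Psi(X)\ \ge\ (\lambda-X)\sum_ks_k(\nu_k-X)_+\ \ge\ h\big(\min(\lambda,\bar\nu)-X\big)_+^2.$$
Therefore $E(\min(\lambda,\bar\nu)-X)_+\le\sqrt{9/(8h)}$.

Finally let $\bar y$ be the average payoff of the $h$ trials. Then $h(\bar y-\bar\nu)$ is a sum of $h$ martingale differences, each of variance at most $1/4$. So $E(\bar y-\bar\nu)_+=\frac12E|\bar y-\bar\nu|\le1/(4\sqrt h)$. By (5),
$$E(\lambda-\bar\nu)_+\le\frac mh+\frac1{4\sqrt h}.$$
Add the two estimates, using $\lambda=\min(\lambda,\bar\nu)+(\lambda-\bar\nu)_+$ and $\sqrt{9/8}+1/4<4/3$. □

**Lemma 4** *Let $\bar g_j=\sum_{f'}q_j(f')g_j(f')$. On every outcome and for every $f\in\mathcal F$,*
$$\sum_jg_j(f)\le\gamma\sum_j\bar g_j+\frac{2G_T\log N}{\log\gamma}.$$

*Proof of Lemma 4* Gains are nonnegative, so the case $N=1$ is immediate. Let $N\ge2$. In episode $j$ we have $\ell_{r+1}/m_r=12\cdot2^r/Z$, $p_i\ge1/(2K)$, and $\sum_{r<\bar r}2^r\le2^{\bar r}\le\sqrt{n_j}$. Hence $0\le g_j\le G_j$.

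Define
$$\Phi_j(\eta)=\frac1\eta\log\Big(\frac1N\sum_{f'}\exp\Big(\eta\sum_{l\le j}g_l(f')\Big)\Big).$$
This is nondecreasing in $\eta$ by Jensen's inequality, and $\Phi_1(\eta_1)\le G_1$.

For $j\ge2$ put $g'=\min(g_j,G_{j-1})$, so that $g_j\le g'+G_j-G_{j-1}$. Convexity gives $e^{\eta_{j-1}g'}\le1+(\gamma-1)g'/G_{j-1}$. Since $\eta_j\le\eta_{j-1}$,
$$\Phi_j(\eta_j)\le\Phi_j(\eta_{j-1})\le\Phi_{j-1}(\eta_{j-1})+G_j-G_{j-1}+\frac{\gamma-1}{\log\gamma}\,\bar g_j.$$
As $(\gamma-1)/\log\gamma\le\gamma$, summing gives $\Phi_T(\eta_T)\le G_T+\gamma\sum_j\bar g_j$. On the other hand, $\Phi_T(\eta_T)\ge\sum_jg_j(f)-G_T\log N/\log\gamma$. The lemma follows because $\gamma\le N$. □

*Proof of Theorem 1* We may assume that $W^f_j>0$ for every $j$. Until the last step we fix one episode, of length $n$, and condition on all earlier episodes. Then $q$ and $p$ are fixed, the phases are independent runs, and the floors of all copies are independent and identically distributed. Write $W=W^f$.

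**Regret in one episode** Let $X_r$ be the highest floor in phase $r$. Let $\tilde\ell_r$ be the number of trials played in that phase, so $\tilde\ell_r=\ell_r$ for $r<\bar r$. Define
$$d_r=E(\mu_*-X_r)_+,\qquad u_r=E(X_r-\mu_*)_+,$$
$$D=\sum_{r=0}^{\bar r}\tilde\ell_rd_r,\qquad U=\sum_{r=0}^{\bar r}\tilde\ell_ru_r.$$
Apply (5) to each phase. Since $\sum_{r\le\bar r}m_r\le2Z\sqrt n$, the conditional expected regret is at most
$$D-U+2Z\sqrt n.\tag{6}$$

We will also use Lemma 3 with $h=4^r$ and at most $m_r$ copies. In that case it gives
$$E(\lambda-X)\le\epsilon_r,\qquad\text{where }\epsilon_r=\tfrac73Z2^{-r}.\tag{7}$$

**Gain of predictor $f$** Fix $r$ with $1\le r<\bar r$, and put $\theta=64\gamma/(m_rW)$. For a copy $k$ of phase $r$, consider the run obtained by deleting $k$ and keeping the other copies with their payoff sequences. It is nonempty because $m_r\ge2$. Let $\lambda^{(k)}$ be its level over $4^r$ trials, and let $X^{(k)}$ be its highest floor. Let $\mathcal E_k$ be the event
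$$\mu_{a_k}\ge\mu_*\qquad\text{and}\qquad L_k>\max(\lambda^{(k)},\lambda_{r-1})+\theta.$$

In the actual run, the copies other than $k$ are pulled in the same order as in the run without $k$. One of the first $4^r$ pulls in that order is made at index $\lambda^{(k)}$. On $\mathcal E_k$ the actual run never makes that pull, because copy $k$ always has a larger index. The other copies therefore receive fewer than $4^r$ of the $3\cdot4^r$ pulls.

It follows that the events $\mathcal E_k$ are disjoint, and that $w_r=a_k$ on $\mathcal E_k$. On $\mathcal E_k$ we also have $\lambda_r\ge L_k>\lambda_{r-1}+\theta$ and $M^f_{a_k}\le W$. So the minimum in (1) is at least $M^f_{a_k}/W$.

The pair $(a_k,L_k)$ is independent of $(\lambda^{(k)},\lambda_{r-1})$, and the law of the latter pair does not depend on $k$. Since $a_k=i$ with probability $p_i$, Lemma 1 gives
$$\begin{aligned}
Eg^{(r)}(f)&\ge\frac{\ell_{r+1}}{m_r}\sum_{k=1}^{m_r}\ \sum_{i:\,\mu_i\ge\mu_*}\frac{M^f_i}{W}\,E\big(\mu_i-\theta-\max(\lambda^{(k)},\lambda_{r-1})\big)_+\\
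&\ge\ell_{r+1}\,E\big(\mu_*-\theta-\max(\lambda^{(1)},\lambda_{r-1})\big)_+\\
&\ge\ell_{r+1}\Big(E\big(\mu_*-\max(X^{(1)},X_{r-1})\big)_+-\theta-\epsilon_r-\epsilon_{r-1}\Big).
\end{aligned}$$
The last step uses (7).

Now $\max(X^{(1)},X_{r-1})$ is the maximum of $m_r-1+m_{r-1}\le m_{r+1}$ independent floors. So the last expectation is at least $d_{r+1}$. Substituting $\ell_{r+1}=12\cdot4^r$ and $\epsilon_r+\epsilon_{r-1}=7Z2^{-r}$, we obtain
$$\ell_{r+1}d_{r+1}\le Eg^{(r)}(f)+2^r\Big(\frac{768\gamma}{ZW}+84Z\Big).$$
These inequalities cover phases $2,\dots,\bar r$, including the last phase, which may be unfinished. Phases 0 and 1 contain at most $\min(n,15)\le4\sqrt n$ trials. Summing over $r$,
$$D\le Eg(f)+\frac{768\gamma\sqrt n}{ZW}+88Z\sqrt n.\tag{8}$$

**Average gain** Bound the minimum in (1) by its second argument, and use $\sum_{f'}q(f')M^{f'}_i\le2p_i$. This gives
$$\gamma\sum_{f'}q(f')g^{(r)}(f')\le\frac{\ell_{r+1}}{32}(\lambda_r-\lambda_{r-1})_+.$$
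Because $\lambda_{r-1}\ge X_{r-1}$,
$$\lambda_r-\lambda_{r-1}\le(\lambda_r-X_r)+(X_r-\mu_*)+(\mu_*-X_{r-1}).$$
Hence $E(\lambda_r-\lambda_{r-1})_+\le\epsilon_r+u_r+d_{r-1}$. Since $\ell_{r+1}=4\ell_r=16\ell_{r-1}$,
$$\gamma\,E\sum_{f'}q(f')g^{(r)}(f')\le Z2^r+\tfrac18\ell_ru_r+\tfrac12\ell_{r-1}d_{r-1}.$$
Phases $r$ and $r-1$ are complete when $r<\bar r$. Summing over $r$,
$$\gamma\,E\bar g\le Z\sqrt n+\tfrac18U+\tfrac12D.\tag{9}$$

**Total regret** Remove the conditioning, and put $\mathbf D=\sum_jED_j$ and $\mathbf U=\sum_jEU_j$. Both are finite and nonnegative. Sum (8) over episodes, apply Lemma 4, and then apply (9):
$$\mathbf D\le\tfrac12\mathbf D+\tfrac18\mathbf U+89Z\sum_j\sqrt{n_j}+\frac{768\gamma}Z\sum_j\frac{\sqrt{n_j}}{W^f_j}+\frac{48K\sqrt{n_{\max}}\log N}{Z\log\gamma}.$$
So $\mathbf D-\mathbf U\le\mathbf D-\frac14\mathbf U$ is at most twice the sum of the last three terms. Together with (6), this proves (2). For (3), substitute $Z=4$ and $\gamma=2$ and use $W^f_j\le1$. □

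We have not tried to optimize the constants.

### 2.3 Additional capabilities for PCG

#### 2.3.1 A single predictor

With one predictor there is nothing to learn, and we can run the phases with $p=M$. Let $R(i)$ be the regret to arm $i$ in an episode of length $n$. Rosin's theorem bounds the *maximum* of $M_iR(i)$ by $17\sqrt{n\log n}$. We bound the *sum*.

**Theorem 2** *Run the phases of Fig. 1 with $p=M$. For every $n\ge1$,*
$$\sum_iM_i\big(R(i)-2Z\sqrt n\big)_+\le3\sqrt n/Z.$$
*In particular, $Z=1$ gives $\sum_iM_iR(i)_+\le5\sqrt n$. Hence $R(*)\le5\sqrt n/W\le5\sqrt n/M_*$ for every arm $*$.*

*Proof* Put $\Gamma(x)=m_r\sum_iM_i(\mu_i-x)_+$. Lemma 1 gives $\Pr(X_r<x)\le e^{-\Gamma(x)}$, so Lemma 2 gives $\sum_iM_iE(\mu_i-X_r)_+\le1/m_r$. By (6),
$$\big(R(i)-2Z\sqrt n\big)_+\le\sum_r\tilde\ell_r\,E(\mu_i-X_r)_+.$$
It remains to bound $\sum_r\tilde\ell_r/m_r$. With $y=2^{\bar r}$ we have $y\le\sqrt{n+1}\le2y$, and so
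$$\sum_r\tilde\ell_r2^{-r}=3(y-1)+\frac{n+1-y^2}{y}\le3(\sqrt{n+1}-1)\le3\sqrt n.$$
The last claim holds because $R(i)\ge R(*)$ whenever $\mu_i\ge\mu_*$. □

With uniform weights and $Z=\lceil\sqrt K\rceil$, Theorem 2 gives regret at most $7\sqrt{Kn}$.

#### 2.3.2 Parameterized predictors without offline training

Section 3.1 of [13] considers predictors $M(\boldsymbol x;z)$ with $\boldsymbol x\in\mathbb R^d$ and $\|\boldsymbol x\|\le B$. Each function $1/M(\boldsymbol x;z)_i$ is assumed to be $L$-Lipschitz in $\boldsymbol x$.

**Corollary 1** *For such a class there is a policy which, for every sequence of episodes, all comparison arms and every $\boldsymbol x$, satisfies*
$$\sum_jR_j\le3000\sum_j\frac{\sqrt{n_j}}{M(\boldsymbol x;z_j)_{*_j}}+35Kd\sqrt{n_{\max}}\,\log(1+2BL).$$

*Proof* Run PCG on a maximal $1/L$-separated set of parameters. By comparing volumes, this set has at most $(1+2BL)^d$ points. It contains a point $\boldsymbol x'$ within $1/L$ of $\boldsymbol x$, and
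$$1/M(\boldsymbol x';z)_i\le1/M(\boldsymbol x;z)_i+1\le2/M(\boldsymbol x;z)_i.$$
Apply (3) to $\boldsymbol x'$. □

## 3 The cost of obtaining a predictor online

### 3.1 A lower bound

Let $\sigma$ divide $K$, and split the arms into $J=K/\sigma$ *cells* of size $\sigma$. A context $z$ is a table that assigns a cell $z(f)$ to each $f\in\{1,\dots,N\}$. Predictor $f$ puts uniform weight on $z(f)$. Call this the *cell class*.

**Theorem 3** *Suppose that $N\ge K^{20}$, that $\max(64,\sigma)\le b\le\min(K,n)$, and that*
$$Tb\log(1+b/\sigma)\le K\log N.\tag{10}$$
*Then for every policy there are $T$ episodes of length $n$ and a predictor $f$ in the cell class with two properties. The predictor puts weight $1/\sigma$ on an optimal arm in every episode, and the total regret to the optimal arms is at least $T\sqrt{bn}/400$.*

Hiding one informative expert among many uninformative ones is the usual approach to lower bounds for bandits with expert advice [6, 14]. Here we must also limit what a whole episode of adaptive exploration can reveal. We do this by adding optimal arms at random as decoys.

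Put $\Delta=\sqrt{b/n}/32$. A *good* arm has Bernoulli payoffs with mean $\frac12+\Delta$, and any other arm has Bernoulli payoffs with mean $\frac12$. Under $P_0$, each arm is good independently with probability $1/b$. Let $P_i$ be $P_0$ conditioned on arm $i$ being good. For a cell $C$, let $P_C=\frac1\sigma\sum_{i\in C}P_i$.

Let $Q$ be the number of pulls of good arms in an episode. Below, $\mathrm{KL}$ is the Kullback–Leibler divergence between the laws of the observed pulls and payoffs.

**Lemma 5** *For every deterministic policy in one episode,*
$$\frac1J\sum_CE_CQ\le\frac n8,\qquad\frac1J\sum_C\mathrm{KL}(P_C\|P_0)\le\frac{b\log(1+b/\sigma)}{10K}.$$

*Proof of Lemma 5* Let $s_i$ be the number of pulls of arm $i$, and put
$$\Lambda_i(t)=b\,P_0(i\text{ is good}\mid\text{first $t$ trials})\le b.$$
Let $P$ be either $P_0$ or $P_y$ for some $y\ne i$, with expectation $E$. The arms remain independent under the posterior. So in both cases $\Lambda_i(t)$ is the likelihood ratio of the first $t$ trials for $P(\cdot\mid i\text{ good})$ against $P$.

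Under $P$, this ratio is a martingale that starts at 1 and moves only when arm $i$ is pulled. Suppose such a pull has conditional success probability $\frac12+x$, where $0\le x\le\Delta$. The ratio is then multiplied by a factor with mean 1 and variance
$$\frac{(\Delta-x)^2}{1/4-x^2}\le4\Delta^2.$$

Stop the martingale when it first reaches 2 or more, or at trial $n$. Call the stopped value $\Lambda_i'$, and let $H_i$ be the event $\Lambda_i'\ge2$. Summing conditional variances, and using $v\le2(v-1)^2$ for $v\ge2$, we get
$$\chi_i:=E(\Lambda_i'-1)^2\le16\Delta^2Es_i,\qquad P(H_i\mid i\text{ good})=E[\Lambda_i'\mathbf 1_{H_i}]\le2\chi_i.\tag{11}$$

**Pulls of good arms** Outside $H_i$ we have $\Lambda_i(n)<2$. By (11) and $b\ge64$,
$$E[s_i\mid i\text{ good}]\le2Es_i+2n\chi_i\le\Big(2+\frac b{32}\Big)Es_i\le\frac b{16}Es_i.$$
Use this with $P=P_0$ for arm $y$, and with $P=P_y$ for the other arms:
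$$E_yQ=E_ys_y+\frac1b\sum_{i\ne y}E_y[s_i\mid i\text{ good}]\le\frac b{16}E_0s_y+\frac n{16}.$$
Averaging over $y$ and using $b\le K$ proves the first claim.

**Divergence** Now take $P=P_0$ in (11), so that $\sum_i\chi_i\le16\Delta^2n=b/64$. The likelihood ratio of $P_C$ against $P_0$ is $\Lambda_C=\frac1\sigma\sum_{l\in C}\Lambda_l(n)$. Thus $\mathrm{KL}(P_C\|P_0)=\frac1\sigma\sum_{i\in C}E_i\log\Lambda_C$.

Fix $i\in C$ and put $\omega=1+(b/\sigma)\mathbf 1_{H_i}$. We have $\Lambda_i(n)\le b$ always, and $\Lambda_i(n)=\Lambda_i'$ outside $H_i$. Therefore
$$\log\Lambda_C\le\log\omega+\frac{\Lambda_C}\omega-1\le\log\omega+\mathbf 1_{H_i}+\frac1\sigma\Big(\Lambda_i'+\sum_{l\in C,\,l\ne i}\Lambda_l(n)\Big)-1.$$
Here $E_i\Lambda_l(n)=1$ for $l\ne i$, and $E_i\Lambda_i'=E_0(\Lambda_i')^2=1+\chi_i$. By (11),
$$E_i\log\Lambda_C\le\chi_i\big(3+2\log(1+b/\sigma)\big)\le6.4\,\chi_i\log(1+b/\sigma),$$
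where the last step uses $b\ge\sigma$. Averaging over all $K$ arms proves the second claim. □

*Proof of Theorem 3* Draw a predictor $F$ uniformly. For each episode, independently draw a uniformly random table $z_j$, and then draw the good arms from $P_{z_j(F)}$. The cell of $F$ always contains an optimal arm. It suffices to bound the regret on average over these draws, and for this we may assume that the policy is deterministic.

**A stopped record** For the analysis we keep a record of play up to a stopping rule. Before episode $j$, if the record has not stopped, let $\pi$ be the conditional law of $F$ given the record so far. Let
$$\mathcal L_j=\{f:\pi(f)>N^{-1/2}\}.$$
Append $z_j$ to the record. Say that $z_j$ is *unbalanced* if some cell $C$ has
$$\sum_{f\notin\mathcal L_j:\ z_j(f)=C}\pi(f)>2/J.$$
The record stops if $z_j$ is unbalanced or if $F\in\mathcal L_j$. Append a bit saying whether it has stopped. If it has not, call episode $j$ *live* and append its pulls and payoffs.

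Given the earlier record and $z_j$, the policy within episode $j$ is determined. Under the same conditioning, for each cell $C$,
$$\Pr\big(j\text{ is live and }z_j(F)=C\big)\le2/J.\tag{12}$$
On the event in (12), the episode has law $P_C$.

**Probability of stopping** By (10), $T\le K\log N/44$. Since $K^2\le N^{1/10}$ and $\log N\le40N^{1/40}$, we have
$$2T+2\le KT\le N^{1/8}.$$

Each sum in the definition of an unbalanced table has mean at most $1/J$ and variance at most $N^{-1/2}/J$. By Chebyshev's inequality and a union bound, the record meets an unbalanced table with probability at most $TJ^2N^{-1/2}\le N^{-1/4}<0.01$.

Next we bound the mutual information $I$ between $F$ and the full record, using the chain rule.

- Each table is independent of $F$ and the earlier record, so the tables contribute nothing.
- The stopping bits together take at most $T+1$ values, so they contribute at most $\log(T+1)$.
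- Mutual information is at most the average divergence from any fixed law. By (12), the pulls and payoffs of one episode contribute at most the expectation of $\frac2J\sum_C\mathrm{KL}(P_C\|P_0)$.

Lemma 5 and (10) now give $I\le\log(T+1)+\frac15\log N$.

Let $\mathcal L$ be the set $\mathcal L_j$ at the episode where the record stops, and let it be empty if the record never stops. It is a function of the record and has at most $\sqrt N$ elements. If $F$ were independent of the record, it would lie in $\mathcal L$ with probability at most $N^{-1/2}$. The data processing inequality therefore gives
$$\Pr(F\in\mathcal L)\cdot\tfrac12\log N\le I+\log2.$$
Hence $\Pr(F\in\mathcal L)\le\frac25+2\log(2T+2)/\log N\le0.65$. Each episode is thus live with probability at least $0.34$.

**Total regret** By (12) and Lemma 5, $E[Q\,\mathbf 1_{\text{live}}]\le n/4$ in each episode. Its expected regret is therefore
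$$\Delta\,E(n-Q)\ge\Delta\,E\big[(n-Q)\mathbf 1_{\text{live}}\big]\ge0.09\,\Delta n\ge\sqrt{bn}/400.$$
Sum over the $T$ episodes. □

Given $F$, the episodes in this proof are independent and identically distributed. So that assumption would not weaken the lower bound. The theorem also shows that the last term of (3) cannot be reduced by more than a constant factor.

**Corollary 2** *Let $\alpha\ge1$, $\min(K,n)\ge(800\alpha)^2$ and $N\ge K^{20}$. Suppose a policy for the cell class with $\sigma=1$ guarantees*
$$\sum_jR_j\le\alpha\sum_j\frac{\sqrt n}{M^f_{j,*_j}}+H$$
*for all $f$, all $T$ and all episodes of length $n$. Then $H=\Omega\big(K\sqrt n\log N/(\alpha\log2\alpha)\big)$.*

*Proof* Take $b=(800\alpha)^2$ and $T=\lfloor K\log N/(b\log(1+b))\rfloor\ge1$. Theorem 3 gives $2\alpha T\sqrt n\le\alpha T\sqrt n+H$. □

### 3.2 Minimax regret

Say that $T$ episodes of length $n$ are *$\sigma$-predictable* by $\mathcal F$ if, for some $f\in\mathcal F$ and some optimal arms $*_j$,
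$$\frac1T\sum_j\frac1{M^f_{j,*_j}}\le\sigma.$$
This average is the criterion used for offline training in [13].

For a given class, consider the least total regret to the optimal arms that a policy can guarantee on all $\sigma$-predictable sequences. The policy may know $T$, $n$ and $\sigma$. Let $\mathcal V$ be the supremum of this quantity over all classes of at most $N$ predictors.

**Theorem 4** *Let $\sigma$ be an integer with $2\le\sigma\le K$, let $N\ge K^{20}$, and put $\rho=K\log N/T$. For all $T,n\ge1$,*
$$\mathcal V=\Theta\left(T\sqrt{n\,\min\Big\{n,\ K,\ \sigma+\frac{\rho}{\log(2+\rho/\sigma)}\Big\}}\right),$$
*with absolute implied constants.*

*Proof* Put $b_0=\sigma+\rho/\log(2+\rho/\sigma)$ and $b_1=\min(n,K,b_0)$.

**Upper bound** The regret is always at most $Tn$, and Theorem 2 gives $7T\sqrt{Kn}$. For the third bound, use Theorem 1 with $Z=\lceil\sqrt{b_0}\rceil$ and $\gamma=2+\sqrt{\rho/\sigma}$. This $\gamma$ is at most $N$, since $\rho\le K\log N\le N$.

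We have $\log\gamma\ge\frac12\log(2+\rho/\sigma)$, so $\rho/\log\gamma\le2b_0$. We also have $\gamma\sigma=O(b_0)$, because $\sqrt x=O(1+x/\log(2+x))$ for $x\ge0$. So the right side of (2) is
$$O\Big(T\sqrt n\Big(Z+\frac{\gamma\sigma+\rho/\log\gamma}{Z}\Big)\Big)=O\big(T\sqrt{nb_0}\big).$$

**Lower bound** First suppose that $b_1\le200\sigma$. For $\sigma\ge2$ arms and $n$ trials, there is a distribution over Bernoulli episodes on which every policy has average regret $\Omega(\min(\sqrt{\sigma n},n))$ to the optimal arm [3, Theorem 5.1 and its proof]. Draw each episode independently from it, and let the other arms pay 0. Use the single predictor that is uniform on the $\sigma$ arms. The total regret is $\Omega(T\sqrt{nb_1})$.

Now suppose that $b_1>200\sigma$. Use $K'=\sigma\lfloor K/\sigma\rfloor\ge K/2$ of the arms, and let the rest pay 0. Arms known to pay 0 cannot help a policy, since it could pull another arm instead and ignore the result.

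Put $b=b_1/4$, so that $\max(64,\sigma)\le b\le\min(K',n)$. Since $b_0>200\sigma$, we have $b\le\rho/(2\log(2+\rho/\sigma))\le\rho$. Hence
$$Tb\log(1+b/\sigma)\le T\rho/2\le K'\log N.$$
Theorem 3 applies and gives regret at least $T\sqrt{nb_1}/800$. □

## 4 Discussion

Rosin's guarantee does not require the predictor to be known. PCG achieves it, without the logarithmic factor, for the best predictor in a class, at a total additional cost $O(K\sqrt n\log N)$. For large classes this cost is optimal, and tuning gives the minimax regret up to a constant. The policy never has to identify a near-optimal arm, which is why it avoids the long training episodes of [13].

The results have limits. The constants in Theorem 1 are large, and we have not tested the policy experimentally. The lower bounds assume $N\ge K^{20}$, so smaller classes may be cheaper to learn. PCG also keeps drawing new copies throughout an episode, so it lacks the logarithmic regret that a variant of PUCB attains when all gaps are large [13, Theorem 3].

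The main open question is computational. Within a phase PCG needs only a priority queue, but between episodes it updates a weight for every predictor. In Corollary 1 this takes time exponential in $d$. Can the same regret be achieved in polynomial time for the Bradley–Terry predictors of [13]?
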